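# The Price of Balanced Exploration in Constrained Bayesian Optimization: A Sharp Convergence Threshold and an Exponential Slowdown under Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The EICB criterion of Wang and Li multiplies the probability of satisfying each constraint by a bounded exploration factor and clips the result at one. They show convergence and leave open whether EICB is faster than ordinary constrained expected improvement (EIC). We determine two limits of this design. The functions are drawn from known independent Matérn priors of smoothness $\nu>2$, constraint values are always observed, there is no noise, and the criterion is maximized exactly. Firstly, take $m$ constraints in dimension $d$, and let the bound $R_n$ on the factor be nondecreasing in the iteration $n$. Almost sure convergence of the best feasible value is guaranteed if and only if $\sum_nR_n^{-\min(m,d)}=\infty$. Secondly, we construct problems with $d=m$ on which EIC reaches regret $1/m$ in one step after initialization, while EICB with its recommended parameters needs more than $1.94^m$ steps, with probability tending to one. For every fixed prior, the same delay appears in the limit of a large random initial design, with the number of active constraints as its exponent.

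## 1 Introduction

We study the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g_1(x)\le0,\ \dots,\ g_m(x)\le0,\qquad x\in\Omega=[-1,1]^d,$$
where $m,d\ge1$ and all functions are expensive black boxes. The feasible set is denoted by $\chi$. The objective may be unobservable outside $\chi$.

In constrained Bayesian optimization (CBO), the standard criterion EIC weights the expected improvement (EI) by the probability of feasibility (POF). To encourage visits to uncertain boundaries, Wang and Li [1] replace the probability $P_i$ of satisfying constraint $i$ by $\min\{1,(1+\rho^i)P_i\}$, where $\rho^i$ is an *exploration function*. Their Theorem 1 states that the resulting criterion, EICB, converges almost surely when $0\le\rho^i\le\bar\rho$ and constraint values are fully observed. Two questions remain.

- Any constant $\bar\rho$ is allowed, so the theorem does not say how much exploration is too much.
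- Convergence says nothing about speed. Section E.1 of [1] leaves open whether EICB outperforms EIC in theory.

Both questions turn on one mechanism. Once a weight is clipped, further safety in that constraint earns nothing, and the maximizer trades that safety for a better objective. It does so for every active constraint at once, and the risks multiply. Our contributions, in the model of Section 3, are as follows.

- We find the exact growth that the convergence theorem tolerates. A nondecreasing bound $\bar\rho_n$ guarantees convergence of the best feasible value if and only if $\sum_n(1+\bar\rho_n)^{-\min(m,d)}=\infty$. Beyond this threshold, an amplified and widened version of the exploration function of [1] makes only finitely many feasible evaluations, with positive probability.
- We construct an example on which the recommended EICB is exponentially slower than EIC. It uses a Matérn-5/2 prior with a length scale polynomial in $m$, and $m+1$ feasible initial points.
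- For every fixed prior, we identify the limiting law of the waiting time for a feasible point after a large random initial design. For EICB it is geometric with mean about $1.95^K$, where $K$ is the number of constraints active at the optimum. For EIC the waiting time is one.

## 2 Related Works

### 2.1 Convergence of Constrained Bayesian Optimization

EIC is due to Schonlau et al. [2]. Vazquez and Bect [3] and Bect et al. [4] proved consistency of EI, and Bachoc et al. [5] treated evaluation failures. The analysis in [1] builds on these works, and so does our Lemma 4(b). Bull [6] obtained rates for EI, and we borrow his packing argument. Wang et al. [7] obtained upper bounds on the regret of EIC when the constraints lie in a reproducing kernel Hilbert space (RKHS). None of these results separates EIC from EICB.

Divergent series are familiar conditions for weak greedy algorithms [8]. Viewing EICB as a weak greedy form of EIC gives a sufficient condition with exponent $m$. The exponent $\min(m,d)$ and the necessity of the condition need further arguments.

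### 2.2 Optimistic Treatment of Unknown Constraints

Upper trust bound methods relax each constraint by a multiple of its posterior standard deviation; see Priem et al. [9], who compare schedules empirically. Xu et al. [10] bound the cumulative regret and violation of an optimistic method. Small violations do not imply that any evaluation is feasible. We are not aware of an earlier sharp threshold for the best feasible value.

## 3 Preliminaries of CBO

### 3.1 Surrogate Model

Put $h_0=f$ and $h_i=g_i$. These are independent Gaussian processes with constant means and isotropic Matérn kernels of smoothness $\nu>2$. All hyperparameters are fixed and known. The default of [1] is $\nu=5/2$.

The finite initial design is independent of the functions. As in [1], its first point is feasible, and we condition on this event. Every evaluation reveals all $g_i$ exactly. The value of $f$ is revealed either always or only at feasible points (scenario S1 of [1]). All results hold in both cases.

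Let $\mathcal F_n$ contain the initial data and the data at the sequential points $x^1,\dots,x^n$. Given $\mathcal F_n$, the $h_j$ are independent Gaussian processes with the usual regression means $\mu_n^j$ and standard deviations $\sigma_n^j$. Let $f_n^*$ be the best feasible observed value, and let $r_n=f_n^*-\min_\chi f$ be the regret.

Almost surely the constrained minimizer $x^*$ is unique, and
$$K=\#\{i:g_i(x^*)=0\}\ \le\ \kappa:=\min(m,d).$$
Moreover, $\mathbb P(K=\kappa)>0$. These facts are proved in Section A.

### 3.2 Infill Criterion

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. With $u_n=(f_n^*-\mu_n^0)/\sigma_n^0$ and $z_n^i=-\mu_n^i/\sigma_n^i$, set
$$\mathrm{EI}_n=\sigma_n^0\big(u_n\Phi(u_n)+\phi(u_n)\big),\qquad \mathrm{POF}_n=\prod_{i=1}^m\Phi(z_n^i),\qquad \mathrm{EIC}_n=\mathrm{EI}_n\,\mathrm{POF}_n,$$
with the usual conventions at zero variance. Given $\mathcal F_n$-measurable exploration functions $0\le\rho_n^i\le\bar\rho_n$, EICB is
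$$a_n=\mathrm{EI}_n\prod_{i=1}^mw_n^i,\qquad w_n^i=\min\{1,(1+\rho_n^i)\Phi(z_n^i)\}.\tag{1}$$
The bounds $R_n=1+\bar\rho_n$ are deterministic. The point $x^{n+1}$ is any measurable maximizer of $a_n$. We assume that one exists, as it does for every specific rule below.

The exploration function recommended in [1] is $\rho_n^i=b_\beta(z_n^i)$ with $\beta=1.96$, where
$$b_\beta(z)=\Phi(\beta-z)-\Phi(-\beta-z).\tag{2}$$

## 4 A Threshold for Exploration

### 4.1 Exploration That Preserves Convergence

**Theorem 1.** *In the model of Section 3, suppose that $R_n$ is nondecreasing and $\sum_nR_n^{-\kappa}=\infty$. Then $r_n\to0$ almost surely, for every choice of exploration functions with these bounds.*

### 4.2 Exploration That Destroys Convergence

Call the weights *saturating at levels $p_n$* if $w_n^i=W_n(z_n^i)$, where $W_n$ is deterministic, nondecreasing and equal to one on $(\zeta_n,\infty)$, and $p_n=\Phi(\zeta_n)$. We allow $\zeta_n=\infty$.

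**Theorem 2.** *In the model of Section 3, let the weights be saturating at levels $p_n$. Almost surely on the event $\{\sum_np_n^K<\infty\}$, only finitely many evaluations are feasible and $\lim_nr_n>0$.*

The two theorems match.

**Corollary 1.** *Fix any priors as in Section 3 and a nondecreasing sequence $\bar\rho_n$. All exploration functions with these bounds give $r_n\to0$ almost surely if and only if*
$$\sum_n(1+\bar\rho_n)^{-\min(m,d)}=\infty .$$
*If the series converges, failure has positive probability for $\rho_n^i=\bar\rho_nb_{\beta_n}(z_n^i)$, where $\Phi(-\beta_n)=3/R_n$. Here we take $\rho_n^i=0$ while $R_n<18$.*

Thus $\bar\rho_n=n^\alpha$ is safe exactly when $\alpha\le1/\min(m,d)$.

### 4.3 Comparison with Upper Trust Bounds

The same threshold governs the constraint relaxation studied in [9] when it is combined with EI.

**Corollary 2.** *In the model of Section 3.1, let $x^{n+1}$ maximize $\mathrm{EI}_n$ subject to $\mu_n^i-\tau_n\sigma_n^i\le0$ for all $i\ge1$, where $\tau_n\uparrow\infty$ is deterministic. Then $r_n\to0$ almost surely if and only if $\sum_n\Phi(-\tau_n)^\kappa=\infty$.*

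For $\tau_n=\sqrt{c\log(n+2)}$, the condition is that $c<2/\kappa$, or that $c=2/\kappa$ and $\kappa\le2$. The proofs for this section are in Section B.

## 5 Comparison Setup

We now return to bounded exploration and compare the algorithms analytically.

### 5.1 Benchmark Suite

- **B1: a nearly linear program.** Let $d=m$. Every prior is a zero-mean Matérn-5/2 process whose length scale and standard deviation both equal $\ell\ge m^{10}$. The initial points are $-\mathbf 1$ and $-\mathbf 1+e_a/2$ for $a=1,\dots,m$. The initial observations of $h_j$ are the values of
$$H_0(x)=-\frac1m\sum_{a=1}^mx_a,\qquad H_i(x)=x_i\quad(1\le i\le m).\tag{3}$$
The functions are drawn from the priors conditioned on these data, so the model is correctly specified.
- **B2: a typical problem.** Fix any $d$, $m$ and priors as in Section 3. The initial design consists of $N$ independent uniform points.

### 5.2 Peer Algorithms

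We compare EIC with the recommended EICB, whose weight is $W=\min\{1,(1+b_{1.96})\Phi\}$. By Lemma 5, $W$ first reaches one at a point $\zeta\in(0,0.1)$, and
$$p:=\Phi(\zeta)\quad\text{satisfies}\quad1.94<1/p<1.951.$$
Let $T=\min\{n\ge1:x^n\in\chi\}$. The regret cannot decrease before time $T$.

## 6 Comparison Results

### 6.1 Exponential Slowdown

**Theorem 3.** *On B1, as $m\to\infty$:*

1. *for EIC, $\mathbb P(T=1)\to1$;*
2. *for the recommended EICB, $\mathbb P(p^mT>s)\to e^{-s}$ for every $s>0$;*
3. *for both, with probability tending to one, $r_n\ge1-1/m$ for $n<T$ and $r_T\le1/m$.*

In particular, with probability tending to one, EICB makes more than $1.94^m$ consecutive infeasible evaluations.

### 6.2 Typical Problems

The delay is not special to the data in (3).

**Theorem 4.** *On B2, as $N\to\infty$, EIC satisfies $\mathbb P(T=1)\to1$. The recommended EICB satisfies*
$$\mathbb P(K=k,\ T>n)\to\mathbb P(K=k)\,(1-p^k)^n\qquad(0\le k\le\kappa,\ n\ge1).$$
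*For both algorithms, $r_T/r_0\to0$ in probability.*

Both theorems are proved in Section D, using a one-step estimate from Section C.

### 6.3 Relationship between Clipping and Delay

The exponential delay disappears if the joint probability is inflated and clipped once.

**Corollary 3.** *Replace (1) by $a_n=\mathrm{EI}_n\min\{1,(1+\rho_n)\mathrm{POF}_n\}$, where $0\le\rho_n\le R_n-1$. If $\sum_nR_n^{-1}=\infty$, then $r_n\to0$ almost surely. If $\rho_n\le1$, then for each $n$ we have $\limsup\mathbb P(T>n)\le2^{-n}$, both on B1 as $m\to\infty$ and on B2 as $N\to\infty$.*

## 7 Concluding Remarks

Under the priors considered here, the convergence of the best feasible value in [1] extends to unbounded exploration, and Corollary 1 says exactly how far. A guarantee that the recommended EICB is as fast as EIC, even up to a factor polynomial in $m$ and $d$, is impossible. Limitations are discussed in Section E.

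# Technical Appendices

## Section A. Properties of the Priors and the Posteriors

We use the following standard facts. Sample paths are $C^2$, with integrable $C^2$ norm. The RKHS is the Sobolev space $H^{\nu+d/2}(\Omega)$. It contains all smooth functions and embeds compactly in $C^1(\Omega)$. We put $\|h\|_{C^1}=\max(\sup|h|,\sup|\nabla h|)$.

Let $A_n=\max_\Omega a_n$. The criterion vanishes at evaluated points and is positive elsewhere. Hence $A_n>0$, and all variances at $x^{n+1}$ are positive. Given $\mathcal F_n$, the innovations
$$\xi_n^j=\frac{h_j(x^{n+1})-\mu_n^j(x^{n+1})}{\sigma_n^j(x^{n+1})}$$
are independent standard normal variables. In particular, almost surely no $g_i$ vanishes at an evaluated point.

Omitting the index $n$, we have
$$f^*-\mu^0\le\mathrm{EI}\le(f^*-\mu^0)^++\sigma^0,\qquad \phi(u)/\Phi(u)\le1+\max(-u,0),\tag{A.1}$$
$$\frac{\nabla\mathrm{EI}}{\Phi(u)}=-\nabla\mu^0+\frac{\phi(u)}{\Phi(u)}\nabla\sigma^0,\qquad \sigma^i\nabla z^i=-\nabla\mu^i-z^i\nabla\sigma^i.\tag{A.2}$$
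Gradients of $\sigma^j$ are taken only where $\sigma^j>0$. There, Cauchy–Schwarz gives
$$|\partial_v\sigma_n^j|=|\operatorname{Cov}(h_j,\partial_vh_j\mid\mathcal F_n)|/\sigma_n^j\le\operatorname{sd}(\partial_vh_j\mid\mathcal F_n).\tag{A.3}$$

**Lemma 1.** *Almost surely, each $\mu_n^j$ converges in $C^1(\Omega)$ to a limit $\mu_\infty^j$. Along the steps at which $h_j(x^{n+1})$ is observed,*
$$(1+|\xi_n^j|)\,\big(\sigma_n^j+|\nabla\sigma_n^j|\big)(x^{n+1})\to0.$$

*Proof.* The sequence $\mu_n^j=\mathbb E[h_j\mid\mathcal F_n]$ is a closed martingale in a separable Banach space, so it converges in norm almost surely.

Let $k_n$ be the posterior covariance of $h_j$. At an observed step, put $\psi_n=k_n(\cdot,x^{n+1})/\sigma_n^j(x^{n+1})$. These functions form the Newton basis [12], obtained by Gram–Schmidt from the kernel translates. They are orthonormal in the RKHS, so they tend to zero weakly there and strongly in $C^1$. Also $\xi_n^j\psi_n=\mu_{n+1}^j-\mu_n^j\to0$ in $C^1$. Finally, $\psi_n$ and $\sigma_n^j$ have the same value and the same gradient at $x^{n+1}$. ∎

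Write $I(x)=\{i\ge1:g_i(x)=0\}$.

**Lemma 2.** *Almost surely the following holds for all $x\in\Omega$. We have $|I(x)|\le\kappa$. For each $J\subset\{0,\dots,m\}$ with $1\le|J|\le|I(x)|$, there is a vector $v$, parallel to the smallest face of $\Omega$ containing $x$, with $\partial_vh_j(x)<0$ for all $j\in J$.*

*Proof.* We use Bulinskaya's argument (see [11]). Let $Y$ be an almost surely Lipschitz random map from a bounded subset of $\mathbb R^q$ to $\mathbb R^{q+1}$, whose values have uniformly bounded densities. Then $Y$ almost surely has no zero. Indeed, an $\epsilon$-net shows that the event of having a zero and Lipschitz constant at most $L$ has probability $O(\epsilon^{-q}(L\epsilon)^{q+1})$.

Applied to any $d+1$ constraints, this proves the first claim.

For the second, fix a face $F$ of dimension $e$, allowing $F=\Omega$. Fix $J$ and a set $I\subset\{1,\dots,m\}$ with $|I|=|J|$. For $x\in F$ and a probability vector $\lambda$ on $J$, put
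$$Y(x,\lambda)=\Big(\sum_{j\in J}\lambda_j\nabla_Fh_j(x),\ (g_i(x))_{i\in I}\Big).$$
The domain has dimension $e+|J|-1$ and the target has dimension $e+|J|$. By stationarity, values and gradients at one point are independent. Since $\sum\lambda_j^2\ge1/|J|$, the covariance of $Y$ is uniformly positive definite. So $Y$ has no zero.

Wherever the constraints in $I$ vanish on $F$, the convex hull of the vectors $\nabla_Fh_j$, $j\in J$, therefore misses the origin. A separating vector gives $v$. ∎

Taking $J=I(x)$ shows that strictly feasible points are dense in $\chi$. Note also that for such a vector $v$, we have $y+sv\in\Omega$ for all $y\in\Omega$ near $x$ and all small $s$.

**Lemma 3.** *Almost surely there are $x^*\in\chi$ and $c>0$ such that $f(x)-f(x^*)\ge c|x-x^*|^2$ on $\chi$. Moreover, $\mathbb P(K=\kappa)>0$.*

*Proof.* We use linear perturbations, in the spirit of [13]. Work under the unconditioned prior, and fix a realization with $\chi\ne\emptyset$. The function $\Lambda(v)=\max_{x\in\chi}(v\cdot x-f(x))$ is finite and convex. By Alexandrov's theorem, it has a second-order expansion at almost every $v$. For such $v$ and small $w$,
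$$\Lambda(v+w)\le\Lambda(v)+w\cdot x_v+C|w|^2,\qquad x_v=\nabla\Lambda(v).$$
Hence $f(x)-v\cdot x+\Lambda(v)\ge w\cdot(x-x_v)-C|w|^2$ on $\chi$. Take $w=s(x-x_v)$ with $s>0$ small. It follows that $f(x)-v\cdot x$ has the unique minimizer $x_v$ on $\chi$, with quadratic growth.

By Fubini's theorem, this holds almost surely for some fixed $v$. Linear functions belong to the RKHS, so the Cameron–Martin theorem transfers the property to $f$.

For the last claim, condition on the first initial point and reflect the axes so that its coordinates are nonpositive. The priors have full support in $C^1$. With positive probability, therefore, $f$ is $C^1$-close to $-\sum_{i\le\kappa}x_i$, each $g_i$ with $i\le\kappa$ is close to $x_i-1/2$, and the other constraints are close to $-1$. The first initial point is then feasible, and $x_i^*$ is close to $1/2$ for $i\le\kappa$. If some $g_i$ with $i\le\kappa$ were inactive, the direction $e_i-(2\kappa)^{-1}\sum_{j\le\kappa,\,j\ne i}e_j$ would lead to a better feasible point. ∎

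**Lemma 4.** *Almost surely:*

*(a) If infinitely many evaluations are feasible, then $\liminf A_n=0$.*

*(b) If $\liminf A_n=0$, then $r_n\to0$, and $\mu_\infty^j$ and $h_j$ have the same values and gradients on $\chi$ for every $j$.*

*Proof.* (a) Along feasible steps, (A.1) and Lemma 1 give
$$A_n\le f_n^*-f_{n+1}^*+(1+|\xi_n^0|)\sigma_n^0(x^{n+1})\to0.$$

(b) On the event $E=\{\liminf A_n=0\}\in\mathcal F_\infty$ we have
$$\liminf_n\ \sup_\Omega\mathrm{EIC}_n=0.\tag{A.4}$$
For rational $x$, let $Y_x=(f_\infty^*-f(x))^+\mathbf 1\{x\in\chi\}$. Then
$$\mathrm{EIC}_n(x)\ge\mathbb E[Y_x\mid\mathcal F_n]\to\mathbb E[Y_x\mid\mathcal F_\infty].$$
Thus $\mathbb E[Y_x\mathbf 1_E]=0$. Rational feasible points are dense in $\chi$, so $r_n\to0$ on $E$.

Suppose that some $x$ had positive distance from all evaluated points. A smooth bump at $x$ would bound every $\sigma_n^j(x)$ away from zero. The means are bounded by Lemma 1, so $\mathrm{EIC}_n(x)$ would be bounded away from zero, contrary to (A.4).

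The design is therefore dense. Hence $\mu_\infty^j=h_j$ on the relatively open set of strictly feasible points. Equality of values and gradients extends to its closure $\chi$. ∎

**Lemma 5.** *For $c,\beta>0$, the weight $W=\min\{1,(1+cb_\beta)\Phi\}$ equals one exactly on a half-line $[\zeta,\infty)$. It is nondecreasing if $\zeta\le0$. For $c=1$ and $\beta=1.96$, it is nondecreasing, $W(0)<0.98$, $0<\zeta<0.1$, $1.94<1/p<1.951$, and*
$$\Phi(z)\ge p\,W(z)^2\qquad(0\le z\le\zeta).\tag{A.5}$$

*Proof.* The equality $W(z)=1$ means that
$$c\,\Phi(z)\Big[\frac{\Phi(\beta-z)}{\Phi(-z)}-\frac{\Phi(-\beta-z)}{\Phi(-z)}\Big]\ge1.$$
By log-concavity of $\Phi$, the left side is increasing, and its limits are $0$ and $\infty$. Both $b_\beta$ and $\Phi$ increase on $(-\infty,0]$. This proves the general claims.

Let $b=b_{1.96}$, so that $0.95<b(0)<0.951$. On $[0,0.1]$ we have $-0.08<-\phi(1.86)\le b'\le0$ and $\phi/\Phi>0.7$. In particular $b>0.94$ there. Hence $W(0)<0.98$ and $(1+b(0.1))\Phi(0.1)>1$, so $0<\zeta<0.1$. The identity $1/p=1+b(\zeta)$ gives the bounds on $p$.

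On $(0,\zeta)$ we get $(\log W)'\ge\frac12(\log\Phi)'>0$. Integrating from $z$ to $\zeta$ gives (A.5). ∎

## Section B. Theoretical Analysis of the Threshold

In this section, functions with index $n$ are evaluated at $x^{n+1}$.

*Proof of Theorem 1.* By Lemma 4(b), it suffices to exclude $\liminf A_n>0$.

**Step 1. The expected gains are summable.** We have $\mathrm{EIC}_n=\mathbb E[f_n^*-f_{n+1}^*\mid\mathcal F_n]$, and the total decrease is at most $2\|f\|_\infty$. Hence, almost surely,
$$\sum_nA_n\prod_{i=1}^m\frac{\Phi(z_n^i)}{w_n^i}=\sum_n\mathrm{EIC}_n<\infty.\tag{B.1}$$
Assume that $\liminf A_n>0$. By Lemma 1 and (A.1), EI is uniformly bounded along the run. So all the weights $w_n^i$ eventually exceed some $c>0$.

**Step 2. Most steps have small variance.** We have $\sigma_n^i\le C|x^{n+1}-y|$ for every earlier point $y$ and every $i\ge1$. The steps $3\le n\le M$ with $\max_{i\ge1}\sigma_n^i>1/\log n$ thus give points separated by at least $1/(C\log M)$. There are $O((\log M)^d)$ of them.

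Call the other steps *regular*. For large $j$, the $j$-th regular index is at most $2j$. By monotonicity, $\sum R_n^{-\kappa}$ diverges over regular steps. It still diverges after we discard the steps with $R_n>n^2$.

**Step 3. At most $\kappa$ constraints are in doubt.** By Lemma 2 and compactness, there is $\delta>0$ such that at every point at most $\kappa$ constraints satisfy $|g_i|\le\delta$. By Borel–Cantelli, eventually $|\xi_n^i|\le2\sqrt{\log n}$.

Consider a large regular $n$ with $R_n\le n^2$, and recall that $z_n^i=\xi_n^i-g_i(x^{n+1})/\sigma_n^i$.

- If $g_i(x^{n+1})>\delta$, then $w_n^i\le n^2\Phi(-\frac\delta2\log n)<c$, which is impossible.
- If $g_i(x^{n+1})<-\delta$, then $z_n^i\ge0$, so $\Phi(z_n^i)/w_n^i\ge1/2$.
- For the remaining constraints, $\Phi(z_n^i)/w_n^i\ge1/R_n$.

The $n$-th term of (B.1) is therefore at least $2^{-m}A_nR_n^{-\kappa}$. By Step 2, this contradicts (B.1). ∎

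*Proof of Theorem 2.* Fix $k\ge1$ with $\sum_np_n^k<\infty$. Then $\zeta_n<0$ eventually. Call constraint $i$ *exposed* at step $n$ if $z_n^i\le\zeta_n$.

**Step 1. Late feasible steps expose fewer than $k$ constraints.** Exposure is determined by $\mathcal F_n$. A step with at least $k$ exposed constraints is feasible with conditional probability at most $p_n^k$. By Borel–Cantelli, only finitely many such steps are feasible.

**Step 2. Infinitely many feasible steps give a descent direction.** Work on $\{K=k\}$, and suppose that infinitely many evaluations are feasible. Lemma 4 gives $r_n\to0$. The point $x^*$ is never evaluated, because a constraint vanishes there. So there are infinitely many steps with $f_{n+1}^*<f_n^*$, and along them $x^{n+1}\to x^*$.

By Step 1, we may pass to a subsequence of these steps on which a fixed $i\in I(x^*)$ is not exposed. Apply Lemma 2 with $J=\{0\}\cup(I(x^*)\setminus\{i\})$ to obtain $v$. By Lemmas 1 and 4, along the subsequence,
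$$\partial_v\mu_n^j\to\partial_vh_j(x^*)<0\qquad(j\in J).\tag{B.2}$$
An exposed constraint has $\mu_n^j>0$, whereas $\mu_n^j\to g_j(x^*)$. Hence every exposed constraint eventually belongs to $J$.

**Step 3. The criterion increases in this direction.** Improvement implies $\xi_n^0<u_n$. Therefore $\phi(u_n)/\Phi(u_n)\le1+|\xi_n^0|$ by (A.1). For an exposed constraint, feasibility implies $\xi_n^j\le z_n^j<0$, so $|z_n^j|\le|\xi_n^j|$.

Lemma 1 now shows that the corresponding terms containing $\nabla\sigma$ in (A.2) tend to zero. With (B.2), we obtain $\partial_v\mathrm{EI}_n>0$, and $\partial_vz_n^j>0$ for every exposed $j$.

A sufficiently small move from $x^{n+1}$ along $v$ thus increases EI and decreases no exposed weight. The other weights stay equal to one, and the move stays in $\Omega$. This contradicts the choice of $x^{n+1}$.

So only finitely many evaluations are feasible. None of them is $x^*$, and hence $\lim r_n>0$. ∎

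*Proof of Corollary 1.* Sufficiency is Theorem 1. Suppose that the series converges, so that $R_n\to\infty$. When $R_n\ge18$, we have $b_{\beta_n}(-\beta_n)=\frac12-\Phi(-2\beta_n)\ge\frac13$. The unclipped weight at $-\beta_n$ is then at least $(1+\bar\rho_n/3)\cdot3/R_n\ge1$. By Lemma 5, the weights are saturating at levels $p_n\le3/R_n$ for these $n$. Theorem 2 applies on $\{K=\kappa\}$, which has positive probability. ∎

*Proof of Corollary 2.* The weights are $w_n^i=\mathbf 1\{z_n^i\ge-\tau_n\}$. They are saturating at levels $p_n=\Phi(-\tau_n)$, and $w_n^i\le\Phi(z_n^i)/p_n$.

The preceding proofs used the lower bound $w\ge\Phi(z)$ only to obtain $A_n>0$ and (A.4). The first still holds, because new points close to a feasible evaluated point have weight one. The second holds because $\prod_iw_n^i\ge\mathrm{POF}_n-p_n$ on all of $\Omega$, $p_n\to0$, and EI is uniformly bounded. Both theorems therefore apply, with $R_n=1/p_n$. ∎

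## Section C. One Step under an Accurate Surrogate

**Definition 1.** Let $H_0,\dots,H_m\in C^1(\Omega)$, $G=\max_{i\ge1}H_i$, and $H^*=\min_{G\le0}H_0$. For $L\ge1$, this problem is *$L$-conditioned with active set $I$* if the following hold.

- **(C1)** $H_0\ge H^*-LG^+$ on $\Omega$.
- **(C2)** For each $0<t\le1/L$, some $y\in\Omega$ has $G(y)\le-t$ and $H_0(y)\le H^*+Lt$.
- **(C3)** Suppose that $G(x)\le1/L$ and $H_0(x)\le H^*+1/L$. Then $H_j(x)\le-1/L$ for every constraint $j\notin I$. For each $i\in I$ there is $v$ with $|v|\le1$, such that $x+sv\in\Omega$ for small $s>0$ and $\partial_vH_j(x)\le-1/L$ for all $j\in\{0\}\cup(I\setminus\{i\})$.

**Lemma 6.** *Consider an $L$-conditioned problem. Suppose that $\Delta=f_n^*-H^*\in(0,1]$. Let $0<\theta\le1/(300L)$ and $t=\theta\Delta/L$. Assume that*
$$\begin{aligned}
&|\mu_n^i-H_i|\le t/2\ \text{ and }\ \sigma_n^i\le\theta t/m&&\text{on }\Omega,\quad i\ge1,\\
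&|\mu_n^0-H_0|+\sigma_n^0\le t+LG^+&&\text{on }\Omega,\\
&|\nabla\mu_n^j-\nabla H_j|+|\nabla\sigma_n^j|\le1/(2L)&&\text{on }\{G\le t\},\quad j\ge0.
\end{aligned}\tag{C.1}$$
*Put $q=1$ for EIC and $q=p^{|I|}$ for the recommended EICB. Then every maximizer $x$ of the criterion satisfies*
$$H_0(x)\le H^*+5\theta\Delta,\qquad(1-13\theta)q\le\mathrm{POF}_n(x)\le q.$$

*Proof.* We omit the index $n$. Both rules satisfy $\Phi(z^i)\le w^i\le\min\{1,2\Phi(z^i)\}$. We use $\Phi(-s)\le1/(2s)$ for $s>0$.

**Step 1. A safe point has a high score.** At the point $y$ from (C2), every $z^i$ is at least $m/(2\theta)$, so $\mathrm{POF}(y)\ge1-\theta$. Also $\mathrm{EI}(y)\ge\Delta-Lt-t\ge(1-2\theta)\Delta$. Thus
$$a(x)\ge(1-3\theta)\Delta.\tag{C.2}$$

**Step 2. The maximizer is nearly optimal and has nearly full weight.** By (A.1), (C.1) and (C1),
$$\mathrm{EI}\le(f^*-H_0)^++t+LG^+\le\Delta+t+2LG^+.\tag{C.3}$$
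Suppose that $\gamma=G(x)\ge t$. Then some $z^i(x)\le-\gamma/(2\theta t)$, and its weight is at most $2\theta t/\gamma$. This gives $a(x)\le2\theta(1+3\theta)\Delta$, contrary to (C.2).

So $G(x)<t$, and $t+LG^+(x)\le2\theta\Delta$. From (C.1)–(C.3) we obtain
$$H_0(x)\le H^*+5\theta\Delta,\qquad u(x)>0,\qquad D:=\prod_iw^i(x)\ge\frac{1-3\theta}{1+3\theta}\ge1-6\theta.$$
For EIC we have $D=\mathrm{POF}(x)$, which completes that case.

**Step 3. EICB leaves no slack.** Condition (C3) applies at $x$. Each constraint $j\notin I$ has $z^j\ge m/(2\theta)>\zeta$. Together these constraints contribute a factor between $1-\theta$ and $1$ to POF. Since $D\ge0.98>W(0)$, every $z^j$ is positive.

Suppose that $z^i>\zeta$ for some $i\in I$, and take the corresponding $v$ from (C3). As $u>0$, formulas (A.1), (A.2) and (C.1) give $\partial_v\mathrm{EI}>0$. Any $j$ with $z^j\le\zeta$ belongs to $I\setminus\{i\}$ and has $0<z^j<1$, so likewise $\partial_vz^j>0$. All other weights are locally one. A small move along $v$ increases the criterion, which is a contradiction.

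Hence $0<z^i\le\zeta$ for all $i\in I$, and $\mathrm{POF}(x)\le p^{|I|}$. By (A.5),
$$\mathrm{POF}(x)\ge(1-\theta)p^{|I|}D^2\ge(1-13\theta)p^{|I|}.\qquad∎$$

## Section D. Theoretical Analysis of the Waiting Times

*Proof of Theorem 3.*

**Step 1. The program (3) is $4m$-conditioned.** Here $H^*=0$ and $I=\{1,\dots,m\}$. Condition (C1) follows from $H_0\ge-G$, and (C2) holds with $y=-t\mathbf 1$. With $L=4m$, the hypotheses of (C3) imply $-1/2<x_a\le1/(4m)$ for all $a$, so $x$ is interior. The required direction is
$$v=\tfrac12e_i-\tfrac1{4m}\sum_{j\ne i}e_j.$$

**Step 2. The initial posterior is accurate.** All constants in this step are absolute. Write a prior draw as $h=\ell Z(\cdot/\ell)$, where $Z$ is the unit Matérn-5/2 process. Put $M(h)=\max_{a,b}\sup_\Omega|\partial_a\partial_bh|$.

Each field $\partial_a\partial_bZ$ has variance at most $C$ and mean squared increments at most $C|x-y|$. By isotropy, these bounds involve at most three dimensions, so $C$ is independent of $m$. The set $\Omega/\ell$ lies in the unit ball. Dudley's entropy bound [11], summed over $a$ and $b$, gives $\mathbb EM(h)\le Cm^{5/2}/\ell$ under the prior.

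The initial data are equivalent to the vector $Y$ consisting of $h(-\mathbf 1)/\ell$ and the $m$ difference quotients $2(h(-\mathbf 1+e_a/2)-h(-\mathbf 1))$. Each entry is within $C/\ell$ in $L^2$ of the corresponding entry of $(Z,\nabla Z)(-\mathbf 1/\ell)$. The latter vector has covariance $\operatorname{diag}(1,5/3,\dots,5/3)$. So all eigenvalues of $\operatorname{Cov}Y$ are at least $1/2$ for large $m$.

The observed vector has $|Y|^2\le2$. The posterior mean $\mu$ therefore has RKHS norm at most $2$, and $M(\mu)\le C/\ell$. The posterior law of $h-\mu$ is the prior law of $h-\mathbb E[h\mid Y]$. Hence $\mathbb EM(h)\le Cm^{5/2}/\ell$ holds under the posterior as well.

By Rolle's theorem, each partial derivative of $h_j-H_j$ vanishes somewhere in $\Omega$. It follows that $\|h_j-H_j\|_{C^1}\le4m^2M(h_j)$. On B1, therefore,
$$\varepsilon:=\max_j\mathbb E\|h_j-H_j\|_{C^1}=O(m^{-5}).$$

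**Step 3. It stays accurate at all times.** Take $\Delta=f_0^*=1-1/(2m)$ and $\theta=1/(1200m)$. Then $t\asymp m^{-2}$ and $\theta t/m\asymp m^{-4}$.

A Gaussian variable $X$ satisfies $\operatorname{sd}X\le2\mathbb E|X-c|$ for every constant $c$. Posterior variances decrease with $n$. With (A.3), this gives $\sigma_n^j\le2\varepsilon$ and $|\nabla\sigma_n^j|\le2\varepsilon$ for all $n$.

Let $S$ be the first $n$ at which $\|\mu_n^j-H_j\|_{C^1}>t/2$ for some $j$. This norm is bounded by the martingale $\mathbb E[\|h_j-H_j\|_{C^1}\mid\mathcal F_n]$. Doob's inequality gives
$$\eta:=\mathbb P(S<\infty)\le2(m+1)\varepsilon/t=O(m^{-2}).$$
For large $m$, Lemma 6 applies on $\{T>n,\ S>n\}$ for every $n$.

**Step 4. The waiting time is nearly geometric.** Let $\pi_n=\mathbb P(T>n,\ S\ge n)$, so that $\pi_0=1$. Lemma 6 gives
$$(1-q)\pi_n-\mathbb P(S=n)\le\pi_{n+1}\le\big(1-(1-13\theta)q\big)\pi_n.$$
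Consequently, for all $n\ge1$,
$$(1-q)^n-\eta\le\mathbb P(T>n)\le\big(1-(1-13\theta)q\big)^n+\eta.$$
Taking $q=1$ and $n=1$ proves the first claim. Taking $q=p^m$ and $n=\lfloor sp^{-m}\rfloor$ proves the second.

By Markov's inequality, $\max_j\|h_j-H_j\|_\infty\le t/2$ with probability $1-O(m^{-2})$. On that event $|\min_\chi f|\le t$. Hence $r_n\ge\Delta-t\ge1-1/m$ for $n<T$. If also $S=\infty$, then $T$ is almost surely finite, and Lemma 6 gives $r_T\le5\theta+2t\le1/m$. ∎

*Proof of Theorem 4.* We apply Lemma 6 with $H_j=h_j$. Conditioning on feasibility of the first point multiplies probabilities by at most a constant independent of $N$. We may therefore bound the probabilities of bad events before this conditioning, on $\{\chi\ne\emptyset\}$.

**Step 1. The true problem is well conditioned.** Near each $\bar x\in\chi$, Lemma 2 gives a direction $v$ in which all constraints active at $\bar x$ decrease at a uniform positive rate. Take $v=0$ if none is active. Moving along these directions and using compactness gives
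$$\operatorname{dist}(x,\chi)\le CG^+(x)\qquad(x\in\Omega)\tag{D.1}$$
for a finite random $C$. Since $f$ is Lipschitz, (C1) follows. The same direction at $x^*$ gives (C2).

As $L\to\infty$, the set of points considered in (C3) shrinks to $\{x^*\}$. Lemma 2 and continuity then give (C3) with $I=I(x^*)$. So the problem is almost surely $L$-conditioned for all sufficiently large $L$.

Perturb $v$ slightly towards the center of $\Omega$. All nearby directions then preserve feasibility near $\bar x$. By compactness, every point of $\chi$ is the vertex of a cone contained in $\chi$, with a common angle and height that depend only on the constraints.

**Step 2. The initial regret is not too small.** Strictly feasible points are dense in $\chi$, so $r_0\to0$ in probability. A union bound shows that, with probability tending to one, no initial point lies within $N^{-1/d}/\log N$ of $x^*$. By Lemma 3,
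$$\mathbb P\big(r_0\ge N^{-2/d}(\log N)^{-3}\big)\to1.\tag{D.2}$$

**Step 3. The surrogate errors are much smaller.** With probability tending to one, every point of $\Omega$ is within $\delta_N=N^{-1/d}\log N$ of an initial point. The fill distance inside each cone of Step 1 is then $O(\delta_N)$.

We use the following sampling inequality [14]. On a fixed bounded convex domain, if $\psi\in H^{\nu+d/2}$ with $\nu>2$ vanishes on a set of sufficiently small fill distance $\delta$, then
$$\|\psi\|_\infty\le C\delta^\nu\|\psi\|_{H^{\nu+d/2}},\qquad\|\nabla\psi\|_\infty\le C\delta^{\nu-1}\|\psi\|_{H^{\nu+d/2}}.$$
The posterior standard deviation of a linear functional is its supremum over unit RKHS functions that vanish at the data. Apply the inequality on $\Omega$ for the constraints, and on the congruent cones for $f$. The standard deviations of values are $O(\delta_N^\nu)$, and those of first derivatives are $O(\delta_N^{\nu-1})$. These bounds hold on $\Omega$ for the constraints and on $\chi$ for $f$.

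Fix $n$. Posterior increments of $h_j$ and $\nabla h_j$ have standard deviation at most $C|x-y|$, as under the prior. Dudley's bound gives, in the supremum norm on the same sets,
$$\|h_j-\mu_n^j\|=O_{\mathbb P}\big(\delta_N^\nu\sqrt{\log N}\big),\qquad\|\nabla h_j-\nabla\mu_n^j\|=o_{\mathbb P}(1).$$
For $j=0$ we also condition on the constraints here. This fixes $\chi$ without changing the posterior of $f$.

Since $\nu>2$, (D.2) shows that the errors and standard deviations of values are $o_{\mathbb P}(r_0)$.

It remains to treat $f$ outside $\chi$. By Jensen's inequality, $\|f-\mu_n^0\|_{C^2}$ is bounded in probability. The posterior standard deviations of $f$ and $\partial_vf$, for $|v|\le1$, are Lipschitz with deterministic constants. Together with (D.1) and (A.3), this extends the estimates to the last two lines of (C.1), since $t\to0$ in probability.

Thus, given $\eta>0$, we can choose a constant $L$ with the following property. For each fixed $\theta\le1/(300L)$, with probability at least $1-\eta-o(1)$, the problem is $L$-conditioned and (C.1) holds with $\Delta=r_0$.

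**Step 4. The limiting law.** Put $Q_n=\mathrm{POF}_n(x^{n+1})$. On $\{T>n\}$ we have $r_n=r_0$. Since $\eta$ and $\theta$ are arbitrarily small, Lemma 6 yields
$$(Q_n-q)\mathbf 1\{T>n\}\to0\quad\text{in probability},$$
where $q=1$ for EIC and $q=p^K$ for EICB. The case $n=0$ settles EIC.

For EICB, rounding $Q_0$ to the nearest of $p^0,\dots,p^\kappa$ defines an $\mathcal F_0$-measurable exponent $\hat K$ with $\mathbb P(\hat K=K)\to1$. Hence
$$\begin{aligned}\mathbb P(\hat K=k,\ T>n+1)&=\mathbb E\big[(1-Q_n)\mathbf 1\{\hat K=k,\ T>n\}\big]\\&=(1-p^k)\,\mathbb P(\hat K=k,\ T>n)+o(1).\end{aligned}$$
Induction gives the stated law. In particular, $T$ is asymptotically tight for both algorithms. The first conclusion of Lemma 6 then gives $r_T/r_0\to0$ in probability. ∎

*Proof of Corollary 3.* Here $\mathrm{EIC}_n\le a_n\le R_n\mathrm{EIC}_n$. The telescoping argument behind (B.1) gives $\sum_nA_n/R_n<\infty$. So $\liminf A_n=0$, and Lemma 4(b) applies.

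If $\rho_n\le1$, the joint weight lies between $\mathrm{POF}_n$ and $\min\{1,2\,\mathrm{POF}_n\}$. Steps 1 and 2 of Lemma 6 apply unchanged and give $\mathrm{POF}_n(x^{n+1})\ge(1-6\theta)/2$. The accuracy estimates in the two preceding proofs hold for any sampling rule. Letting $\theta\to0$ gives the claimed bound. ∎

## Section E. Further Discussions

### E.1 Limitations

We assume exact observations, fixed hyperparameters and exact maximization. Noise or a coarse inner optimizer may shorten the delay. Censored constraint values (scenario S2 of [1]) are outside our results, as they are outside Theorem 1 of [1].

Theorems 3 and 4 concern the stage at which the surrogates are already accurate. They do not determine the asymptotic rate of $r_n$ on a fixed problem. They are also compatible with the gains from early exploration reported in [1], whose benchmarks have at most five constraints.

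### E.2 Potential Impact

The delay arises because each constraint receives full weight at a probability of about $0.513$. When many constraints may be active, Corollary 3 supports applying the exploration factor once, to the joint probability of feasibility. This retains an incentive to explore and removes the exponential delay on both benchmarks.
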